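\documentclass[12pt,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title[Curvature, closure and communities]{More closure and tighter communities:
a comparison theorem for latent space networks of constant curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Latent space models of networks are interpreted through a rule of thumb: higher curvature produces more closed configurations and tighter communities. We prove this rule for simply connected spaces of constant curvature, in any fixed dimension $p\ge2$ and for any link function that is nonincreasing in distance. Let the nodes form a homogeneous Poisson process, with i.i.d.\ multiplicative node effects and a fixed, finite mean degree. Then the degree distribution and the expected count of every tree do not depend on the curvature. The expected count of every connected subgraph with a cycle strictly increases with curvature, unless the link is constant on the whole space. The share of links retained by the best region of a given size is nondecreasing. These results follow from a geometric inequality. For a random walk indexed by a finite tree, with step densities that are nonincreasing in distance, the probability of any collection of upper bounds on pairwise distances is nondecreasing in the curvature. The proof writes a change of curvature as an average of conical defects and applies Brunn's theorem to each defect.
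\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Latent space models \citep{HRH} are a standard description of dependence among the links of social, economic and biological networks. Each node has an unobserved position, and nearby nodes are more likely to be linked. The positions may lie in Euclidean space, on a sphere or in hyperbolic space \citep{Kri,SAC}. \citet{LCM} proposed a method for estimating the class, dimension and curvature of this space from the graph.

The interest of such an estimate rests on a belief about what curvature does. Positive curvature is expected to produce triangles and cohesive groups, and negative curvature to produce tree-like, expansive networks. \citet{LCM} motivate their method by this belief and use it to read their findings. They associate spherical villages with closure, and hyperbolic villages with the expansiveness that matters for risk sharing \citep{AMS}. To our knowledge the belief has not been proved in any generality. Curvature changes the volume of every ball, so a meaningful statement should hold the degrees fixed. It should also not depend on the link function, the dimension, or the subgraph used to measure closure.

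Earlier work on networks treats particular statistics. \citet{SAC} compare the three geometries by simulation, and \citet{RFR} compute clustering in Euclidean models. More recently, \citet{RW} derive degree and clustering statistics on homogeneous manifolds, and \citet{HNS} obtain curvature corrections to path and triangle statistics when the connection radius is small.

Geometry supplies exact comparisons of a more limited form. The theorems of Toponogov and Bishop--Gromov \citep[see][]{Pet} and the heat kernel bound of \citet{CY} concern a hinge, a ball and a single path. A general subgraph has many interlocking cycles, which must all close at once. The tree comparison of \citet{LPZ} allows arbitrary trees, but it concerns the existence of one comparison configuration in an infinite-dimensional space, and not the volume of such configurations. The rearrangement inequalities of \citet{BS} allow arbitrary graphs, but work within one fixed space. The main obstacle is that the comparison fails for individual configurations: when the lengths and angles along a tree are held fixed, raising the curvature can push two of its vertices apart (Example \ref{ex:rigid}).

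Our approach is to change the curvature along one axis at a time. As in \citet{Reg}, curvature can be concentrated along a subspace of codimension two by changing the total angle around it. We show that an infinitesimal change of constant curvature acts on distances as an average of such conical defects. For one defect, the rotations about its axis reduce the problem to points on a circle of varying circumference. There the answer follows from Brunn's theorem on sections of convex bodies.

We make two contributions. The first is a comparison inequality for an arbitrary graph in spaces of constant curvature (Theorem \ref{thm:geom}). The second is a proof of the rule of thumb for networks (Theorem \ref{thm:network}). The rest of this section states both results. Section \ref{sec:geometry} sets up the geometry, and Section \ref{sec:compare} gives the steps of the comparison. Section \ref{sec:data} draws consequences for graph data, Section \ref{sec:examples} shows what happens without the assumptions, and Section \ref{sec:conclusion} concludes. Proofs are collected in Appendix \ref{sec:proofs}.

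\subsection{Geometric Comparison Problem}

\begin{ass}\label{ass:space}
$\M^p(\kappa)$ is the complete, simply connected Riemannian manifold of constant sectional curvature $\kappa\in\R$. The dimension $p\ge2$ is held fixed as $\kappa$ varies.
\end{ass}

Write $d$ for distance and $dz$ for Riemannian volume. The diameter $R_\kappa$ is $\pi/\sqrt\kappa$ if $\kappa>0$ and infinite otherwise. For $r<R_\kappa$, let $s_\kappa(r)$ be $\sin(\sqrt\kappa r)/\sqrt\kappa$, $r$ or $\sinh(\sqrt{-\kappa}r)/\sqrt{-\kappa}$, according as $\kappa$ is positive, zero or negative. Put $s_\kappa(r)=0$ for $r\ge R_\kappa$. A sphere of radius $r$ has area $A_\kappa(r)=\omega\, s_\kappa(r)^{p-1}$, where $\omega$ is the area of the unit sphere in $\R^p$.

A \emph{profile} is a bounded, nonincreasing function $h:[0,\infty)\to[0,\infty)$ that is positive on some interval. Its mass
\[
I_\kappa(h)=\int_0^\infty h(r)A_\kappa(r)\,dr
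\]
is nonincreasing in $\kappa$.

\begin{ass}\label{ass:graph}
$F=(V,E)$ is a finite, connected, simple graph with root $v_0$ and spanning tree $T\subseteq E$. Each edge $e$ carries a profile $h_e$, which does not depend on $\kappa$.
\end{ass}

Place the root at a fixed point $z_{v_0}=o$ and define
\begin{equation}\label{eq:Z}
Z_\kappa(F)=\int\prod_{e=uv\in E}h_e\{d(z_u,z_v)\}\prod_{v\ne v_0}dz_v,
\qquad
\Pi_\kappa(F,T)=\frac{Z_\kappa(F)}{\prod_{e\in T}I_\kappa(h_e)}.
\end{equation}
We call $\Pi_\kappa$ the \emph{closure probability}. To explain the name, draw positions successively along $T$, giving the child $v$ of $u$ the density $h_{uv}\{d(z_u,\cdot)\}/I_\kappa(h_{uv})$. Then
\[
\Pi_\kappa(F,T)=\E_\kappa H,\qquad H=\prod_{f=uv\in E\setminus T}h_f\{d(z_u,z_v)\}.
\]
When the profiles are link probabilities, this is the chance that a given copy of $T$ closes up into a copy of $F$.

\begin{thm}[Curvature comparison for an arbitrary graph]\label{thm:geom}
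Let Assumptions \ref{ass:space} and \ref{ass:graph} hold. If $\kappa<\kappa'$ and $I_\kappa(h_e)<\infty$ for every $e\in T$, then
\[
\Pi_\kappa(F,T)\le\Pi_{\kappa'}(F,T).
\]
In particular, for positions drawn along $T$ and any $r_{uv}\in(0,\infty]$,
\begin{equation}\label{eq:orthant}
\Pr_\kappa\{d(z_u,z_v)\le r_{uv}\text{ for all }u,v\}\le
\Pr_{\kappa'}\{d(z_u,z_v)\le r_{uv}\text{ for all }u,v\}.
\end{equation}
\end{thm}

The two curvatures may have any signs. The profiles need not be continuous, log-concave or of short range, and on a sphere the configuration may wrap around many times.

\subsection{Latent Space Model}

We now let nodes link independently, given their positions $z_i$ and effects $\nu_i$, with
\begin{equation}\label{eq:model}
\Pr(G_{ij}=1\mid z,\nu)=\exp(\nu_i+\nu_j)\,h\{d(z_i,z_j)\}.
\end{equation}
Here $h\le1$ is a profile. The choice $h(r)=e^{-r}$ gives the main link function of \citet{LCM}.

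\begin{ass}\label{ass:model}
The mass $I_\kappa(h)$ is finite. The positions form a Poisson process on $\M^p(\kappa)$ with constant intensity $\lambda/I_\kappa(h)$. The effects $\nu_i\in(-\infty,0]$ are i.i.d.\ from $F_\nu$ and independent of the positions. None of $\lambda>0$, $h$ and $F_\nu$ depends on $\kappa$.
\end{ass}

The scaling of the intensity keeps the mean degree equal to $\lambda(\E e^\nu)^2$. Section \ref{sec:finite} treats a fixed number of nodes with nonuniform positions.

To measure closure, add a typical node at $o$ with its own effect. Let $N(F)$ be the number of injective maps from $V$ to the nodes that send $v_0$ to the typical node and edges to links. The copies of $F$ need not be induced.

To measure communities, take a measurable region $\Omega$ of positive, finite volume. Its \emph{retention} is
\[
\frac{\E\#\{(i,j):G_{ij}=1,\ z_i\in\Omega,\ z_j\in\Omega\}}{\E\#\{(i,j):G_{ij}=1,\ z_i\in\Omega\}},
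\]
where no typical node is added. Let $\Phi_\kappa(m)$ be the supremum of the retention over regions that contain $m$ nodes in expectation. The network is expansive at scale $m$ when $\Phi_\kappa(m)$ is small.

\begin{thm}[More closure and tighter communities]\label{thm:network}
Let Assumptions \ref{ass:space} and \ref{ass:model} hold at curvatures $\kappa<\kappa'$, and let $F$ be a finite, connected, simple rooted graph.
\begin{enumerate}
\item[(a)] The degree of the typical node has the same distribution at $\kappa$ and $\kappa'$. If $F$ is a tree, then $\E_\kappa N(F)=\E_{\kappa'}N(F)$.
\item[(b)] If $F$ contains a cycle, then $\E_\kappa N(F)\le\E_{\kappa'}N(F)$. The inequality is strict unless $h$ is constant on $(0,R_\kappa)$.
\item[(c)] $\Phi_\kappa(m)\le\Phi_{\kappa'}(m)$ for every $m>0$ such that both spaces have a region with $m$ nodes in expectation.
\end{enumerate}
\end{thm}

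Thus curvature leaves every tree count unchanged and moves all other connected subgraph counts in the same direction.

\section{Overview of Geometry and Conical Defects}\label{sec:geometry}

This section computes how a distance responds to curvature when the shape of the tree is held fixed. It then expresses the answer through winding numbers.

\subsection{Candidate Geometries}

For $\epsilon\in\{1,-1\}$, equip $\R^{p+1}$ with the form
\[
Q(x,y)=\epsilon x_0y_0+x_1y_1+\dots+x_py_p.
\]
Then $\M^p(\epsilon)=\{x:Q(x,x)=\epsilon\}$, with $x_0>0$ if $\epsilon=-1$. On the sphere $Q(x,y)=\cos d(x,y)$, and on hyperbolic space $Q(x,y)=-\cosh d(x,y)$. In both cases distance is a decreasing function of $Q$. For $\kappa=\epsilon t^2$ with $t>0$, we obtain $\M^p(\kappa)$ by dividing these distances by $t$.

Take $o=(1,0,\dots,0)$ and identify its tangent space with $\R^p$. We regard a bivector as a $Q$-skew linear map,
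\[
(x\wedge y)u=Q(x,u)y-Q(y,u)x.
\]
For $\xi\in\R^p$, the isometry $\exp(\epsilon\,o\wedge\xi)$ translates by $|\xi|$ along the geodesic from $o$ in direction $\xi$.

\subsection{Varying the Curvature along a Tree}

Orient $T$ away from the root and attach a vector $\xi_e\in\R^p$ to each $e\in T$. For $\kappa=\epsilon t^2$, let $g_{v_0}$ be the identity and set
\begin{equation}\label{eq:develop}
g_v=g_u\exp(\epsilon t\,o\wedge\xi_e)\quad\text{for }e=(u,v)\in T,\qquad z_v=g_vo.
\end{equation}
For $\kappa=0$, set $z_v=z_u+\xi_e$. This is Cartan's development, which rolls the Euclidean tree onto $\M^p(\kappa)$. For every $e\in E$, let $D_e=D_e(\kappa,\xi)$ be the distance in $\M^p(\kappa)$ between its endpoints. If $e\in T$ and $|\xi_e|<R_\kappa$, then $D_e=|\xi_e|$.

Orient each $f=(u,v)\in E\setminus T$ arbitrarily. Let $\gamma$ be the unit-speed minimizing geodesic from $z_u$ to $z_v$. Let $C_f$ be the closed polygon that follows $\gamma$ and returns to $z_u$ through the tree. For a $Q$-skew map $X$, put
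\[
J_f(X)=Q(X\gamma,\dot\gamma).
\]
This is constant along $\gamma$, because $\ddot\gamma=-\epsilon\gamma$. By the first variation formula, it is the rate of change of $d(z_u,z_v)$ when $z_v$ moves with velocity $Xz_v$.

\begin{lem}\label{lem:variation}
Let $\kappa=\epsilon$. If $|\xi_e|<R_\kappa$ for all $e\in T$ and $0<D_f<R_\kappa$, then
\[
\frac{\partial D_f}{\partial\kappa}=-\frac12\,J_f\Big(\oint_{C_f}x\wedge dx\Big).
\]
\end{lem}

\subsection{Axes and Winding Numbers}

Let
\[
\mathcal S=\{(a,b)\in\R^{p+1}\times\R^{p+1}:\ Q(a,a)=Q(b,b)=1,\ Q(a,b)=0\}.
\]
Disintegrating Lebesgue measure along these three constraints gives a smooth positive measure $\mu$ on $\mathcal S$. It is invariant under all linear maps that preserve $Q$, since these have determinant $\pm1$. The total mass of $\mu$ is infinite when $\epsilon=-1$.

Each $(a,b)\in\mathcal S$ defines a complex coordinate
\[
\zeta(x)=Q(a,x)+iQ(b,x).
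\]
The \emph{axis} $\{\zeta=0\}$ has codimension two in $\M^p(\epsilon)$. The isometry $\exp(\alpha\,a\wedge b)$ rotates about the axis: it multiplies $\zeta$ by $e^{i\alpha}$ and fixes the vectors orthogonal to $a$ and $b$. For a closed curve $C$ that avoids the axis, let $w(C;a,b)$ be the winding number of $\zeta(C)$ around zero.

The next lemma is a bivector-valued formula of Crofton type \citep[see][]{San}.

\begin{lem}\label{lem:crofton}
There is a constant $c>0$, depending only on $p$ and $\epsilon$, with the following property. Let $C$ be a closed polygon in $\M^p(\epsilon)$ whose sides are minimizing geodesics and any three of whose vertices are linearly independent. Then $w(C;a,b)$ is defined $\mu$-almost everywhere, and
\[
\oint_Cx\wedge dx=c\int_{\mathcal S}w(C;a,b)\;a\wedge b\;d\mu(a,b).
\]
For polygons in a fixed ball, $w$ vanishes outside a fixed compact subset of $\mathcal S$.
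\end{lem}

Together the two lemmas give
\begin{equation}\label{eq:cones}
\frac{\partial D_f}{\partial\kappa}=-\frac c2\int_{\mathcal S}w(C_f;a,b)\,J_f(a\wedge b)\,d\mu(a,b).
\end{equation}
The integrand is the rate at which $D_f$ would change if the total angle around the axis were increased from $2\pi$. In this sense, raising the curvature removes a thin wedge around every axis.

\section{Comparing Closure Probabilities for an Arbitrary Graph}\label{sec:compare}

In the coordinates \eqref{eq:develop}, the vectors $\xi_e$ are independent, with densities
\begin{equation}\label{eq:density}
q_{e,\kappa}(\xi_e)=\frac{h_e(|\xi_e|)}{I_\kappa(h_e)}\Big\{\frac{s_\kappa(|\xi_e|)}{|\xi_e|}\Big\}^{p-1}.
\end{equation}
So curvature enters $\Pi_\kappa$ twice: through the lengths of the tree edges, and through the remaining distances at given $\xi$.

Put $\psi_\kappa(r)=\partial_\kappa\log A_\kappa(r)$. The product formula for the sine gives
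\begin{equation}\label{eq:psi}
\psi_\kappa(r)=-(p-1)\sum_{j\ge1}\frac{r^2}{\pi^2j^2-\kappa r^2},
\end{equation}
which is strictly decreasing on $(0,R_\kappa)$. Call the profiles \emph{regular} if they have bounded support on $T$ and are continuously differentiable off $T$.

\begin{lem}\label{lem:derivative}
For regular profiles, $\Pi_\kappa(F,T)$ is continuous in $\kappa\in\R$. Away from $\kappa=0$ it is locally Lipschitz and differentiable, with
\begin{equation}\label{eq:split}
\frac{d}{d\kappa}\Pi_\kappa(F,T)=\sum_{e\in T}\mathrm{Cov}_\kappa\{\psi_\kappa(D_e),H\}+\E_\kappa(\partial_\kappa H),
\end{equation}
where $\partial_\kappa H$ is taken at fixed $\xi$.
\end{lem}

We show that every term on the right of \eqref{eq:split} is nonnegative.

\subsection{The Lengths of the Tree Edges}

Here the profiles need not be regular; we only require finite mass on $T$. For $e=uv\in T$, the length $D_e$ has law $P_e(dr)=h_e(r)A_\kappa(r)\,dr/I_\kappa(h_e)$. Fix $z_u$ and $z_v$ at distance $r$ and define
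\begin{equation}\label{eq:Hbar}
\bar H_e(r)=\frac1{\prod_{e'\in T\setminus\{e\}}I_\kappa(h_{e'})}
\int\prod_{e'=ij\in E\setminus\{e\}}h_{e'}\{d(z_i,z_j)\}\prod_{i\ne u,v}dz_i.
\end{equation}
This function is bounded, because $T\setminus\{e\}$ joins every vertex to $u$ or to $v$. Let
\[
\Gamma_e(\kappa)=\iint_{r<r'}\{\psi_\kappa(r)-\psi_\kappa(r')\}\{\bar H_e(r)-\bar H_e(r')\}\,P_e(dr)\,P_e(dr').
\]

\begin{prop}\label{prop:length}
Let $e\in T$.
\begin{enumerate}
\item[(a)] We have $\E_\kappa(H\mid D_e)=\bar H_e(D_e)$, and $\bar H_e$ is nonincreasing on $(0,R_\kappa)$. Hence $\Gamma_e(\kappa)\ge0$, and for regular profiles $\Gamma_e(\kappa)=\mathrm{Cov}_\kappa\{\psi_\kappa(D_e),H\}$.
\item[(b)] Suppose all edges carry the same profile $h$, which is not constant on $(0,R_\kappa)$. If $e$ lies on a cycle of $F$, then $\Gamma_e(\kappa)>0$.
\end{enumerate}
\end{prop}

The proof uses a known device. A reflection embeds an Ising model in the configuration \citep{Wol,BS}, and the first inequality of \citet{Gri} applies to it.

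\subsection{The Remaining Distances}

By \eqref{eq:cones}, the last term in \eqref{eq:split} is an integral over axes. For one axis we condition on everything except the angles of the vertices around it. What remains is the following inequality on a circle.

\begin{lem}\label{lem:circle}
For each $f\in E\setminus T$, let $S_f$ be a nonzero linear form on $\R^T$. For $\eta\in(-\pi,\pi)^T$, define the integer $w_f$ and the angle $\eta_f$ by
\[
\eta_f=S_f(\eta)+2\pi w_f\in(-\pi,\pi].
\]
For each $e\in E$, let $k_e:[-\pi,\pi]\to[0,\infty)$ be even and nonincreasing on $[0,\pi]$. Suppose $k_f$ is Lipschitz for $f\notin T$. Then
\begin{equation}\label{eq:circle}
\int_{(-\pi,\pi)^T}\ \sum_{f\notin T}w_f\,k_f'(\eta_f)\prod_{e\in E\setminus\{f\}}k_e(\eta_e)\,d\eta\le0.
\end{equation}
\end{lem}

The left side is the derivative of an unnormalized closure probability with respect to the circumference. Its sign comes from the convexity argument of \citet{And}, applied to each vector of winding numbers in turn.

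\begin{prop}\label{prop:angle}
For regular profiles and $\kappa\ne0$, we have $\E_\kappa(\partial_\kappa H)\ge0$.
\end{prop}

\subsection{Combining the Two Effects}

Integrating \eqref{eq:split} and removing the regularity condition gives a quantitative form of Theorem \ref{thm:geom}.

\begin{prop}\label{prop:gain}
Under the assumptions of Theorem \ref{thm:geom},
\begin{equation}\label{eq:gain}
\Pi_{\kappa'}(F,T)-\Pi_\kappa(F,T)\ge\int_\kappa^{\kappa'}\sum_{e\in T}\Gamma_e(y)\,dy\ge0.
\end{equation}
\end{prop}

One consequence lies outside network analysis. Let $\mathsf h^\kappa_\tau(r)$ be the transition density of Brownian motion on $\M^p(\kappa)$ at time $\tau$ and distance $r$.

\begin{corr}\label{cor:heat}
For every finite, connected, simple graph $F$ and all $\tau_e>0$, the integral
\[
\int\prod_{e=uv\in E}\mathsf h^\kappa_{\tau_e}\{d(z_u,z_v)\}\prod_{v\ne v_0}dz_v
\]
is nondecreasing in $\kappa\in\R$.
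\end{corr}

When $F$ is a cycle, this is the on-diagonal comparison of \citet{CY} for spaces of constant curvature.

\section{Consequences for Graph Data}\label{sec:data}

\subsection{Subgraph Counts}

When all edges carry the profile $h$, the closure probability does not depend on $T$, and we write it as $\Pi_\kappa(F)$. Under Assumption \ref{ass:model}, the multivariate Mecke formula \citep[Chapter 4]{LP} gives
\begin{equation}\label{eq:mecke}
\E_\kappa N(F)=\lambda^{|V|-1}\Big\{\prod_{v\in V}\E\,e^{\deg_F(v)\nu}\Big\}\Pi_\kappa(F).
\end{equation}
Curvature appears only in the last factor.

A product $N(F_1)\cdots N(F_k)$ is a sum of counts $N(F)$, one for each way in which the copies can overlap. The number of closed walks of a given length from the typical node is also such a sum. By Theorem \ref{thm:network}, all joint moments of rooted subgraph counts are therefore nondecreasing in $\kappa$, as are all expected closed walk counts.

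\subsection{Identifying the Geometry from Counts}

\citet{LCM} use cliques as landmarks between which to measure distances. In the homogeneous model it is enough to count them.

\begin{corr}\label{cor:identify}
Let Assumptions \ref{ass:space} and \ref{ass:model} hold, with $h$ known and strictly decreasing. Suppose the essential supremum of $\nu$ is zero.
\begin{enumerate}
\item[(a)] If $p$ is known, then $(\kappa,\lambda,F_\nu)$ is determined by the degree distribution together with $\E N(F)$, for any one connected $F$ that contains a cycle.
\item[(b)] If $h(r)=e^{-r}$, then $(p,\kappa,\lambda,F_\nu)$ is determined by the degree distribution together with the expected clique counts $\E N(K_\ell)$, $\ell\ge3$.
\end{enumerate}
\end{corr}

For $h(r)=e^{-r}$, the condition $I_\kappa(h)<\infty$ reads $\kappa>-(p-1)^{-2}$.

\subsection{A Fixed Number of Nodes}\label{sec:finite}

Theorem \ref{thm:geom} allows a different profile on each edge, and some vertices of $F$ may stand for community centers. This covers mixture models for the positions.

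Let $f_0$ and $f_1$ be profiles. Draw $K$ centers independently with density proportional to $f_0\{d(o,\cdot)\}$. Give each of $n$ nodes a label in $\{1,\dots,K\}$ and an effect $\nu_i\in\R$. The labels and effects are independent of the centers and may have any joint law that does not depend on $\kappa$. Given all of these, draw each $z_i$ independently, with density proportional to $f_1$ of the distance to its center. Finally, link $i$ and $j$ independently with probability $\Lambda\{\nu_i+\nu_j-d(z_i,z_j)\}$, where $\Lambda:\R\to[0,1]$ is nondecreasing.

\begin{corr}\label{cor:finite}
In this model, let Assumption \ref{ass:space} hold, let $\kappa<\kappa'$, and let $I_\kappa(f_0)$ and $I_\kappa(f_1)$ be finite. Then $\Pr_\kappa(F\subseteq G)\le\Pr_{\kappa'}(F\subseteq G)$ for every graph $F$ on the $n$ nodes.
\end{corr}

Here the degrees are not held fixed, and the corollary makes no claim about ratios of subgraph probabilities. The hyperbolic graphs of \citet{Kri}, which confine the nodes to a disc, can be highly clustered without contradicting either this corollary or Theorem \ref{thm:network}.

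\section{Examples and Limits of the Comparison}\label{sec:examples}

\begin{example}[Threshold link]\label{ex:threshold}
Let $p=2$ and $h=\mathbf 1_{[0,1]}$. The clustering coefficient $\Pi_\kappa(K_3)$ equals $1-3\sqrt3/(4\pi)\approx0.587$ at $\kappa=0$. It equals $1-1/\pi\approx0.682$ at $\kappa=\pi^2/4$, where neighborhoods are hemispheres. It equals one for all $\kappa\ge\pi^2$, which shows that the exception in Theorem \ref{thm:network}(b) is needed.
\end{example}

\begin{example}[Steps of fixed length]\label{ex:rigid}
Inequality \eqref{eq:orthant} fails if the step densities are replaced by steps of fixed length and uniform direction. Let $p=2$. Let $T$ consist of a path $0,1,2,3$ with steps of length one and an edge from $0$ to $4$ of length $1/\sqrt3$. Consider the event
\[
d(z_0,z_3)\le\delta,\qquad \max\{d(z_4,z_1),d(z_4,z_2)\}\le1/\sqrt3+\delta.
\]
In the plane it has positive probability for every $\delta>0$, since it holds near an equilateral triangle with its center.

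On the unit sphere the event is empty for small $\delta$. Otherwise compactness would give an equilateral triangle $z_0z_1z_2$ of side one whose vertices lie within $1/\sqrt3$ of $z_4$. This would imply
\[
6.25>3+6\cos1=|z_0+z_1+z_2|^2\ge9\cos^2(1/\sqrt3)>6.31.
\]
So no coupling that preserves the lengths of the tree edges can prove the comparison.
\end{example}

\begin{example}[Variable curvature]\label{ex:cone}
The comparison does not hold node by node when the curvature varies. A flat two-dimensional cone of total angle $\Theta>2\pi$ is simply connected and has nonpositive curvature, all of it at the apex. Take $h=\mathbf 1_{[0,1]}$ and a node at distance $0.9$ from the apex. Its neighborhood consists of a region of area $\pi$ and a sector of radius $0.1$ and angle $\Theta-2\pi$. Any two points of the sector are linked. As $\Theta\to\infty$, the probability that two neighbors of this node are linked tends to one, which exceeds the flat value in Example \ref{ex:threshold}.
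\end{example}

\section{Conclusion}\label{sec:conclusion}

In homogeneous latent space models of constant curvature, the usual reading of curvature is correct. With the dimension, the link and the degree distribution held fixed, higher curvature makes every connected subgraph with a cycle more frequent, unless the link is constant on the whole space. It also makes the best region of each size at least as cohesive. This supports the way \citet{LCM} interpret their estimates, and it specifies what must be held fixed when two networks are compared.

Several questions remain open. We do not know whether a comparison averaged over nodes holds under variable curvature, or whether Corollary \ref{cor:heat} holds under a one-sided curvature bound. Our inequality concerns the presence of links and does not order induced subgraph counts. For the same reason it does not show that the critical mean degree for percolation increases with curvature, which would be the natural statement about diffusion.

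\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Theorem \ref{thm:geom} (Sections \ref{sec:geometry} and \ref{sec:compare})}

We use throughout that $Z_\kappa(F)$ does not depend on the root, for any nonnegative measurable edge functions. To see this, integrate out all but two vertices. The result is invariant under isometries, so it depends only on the distance between those two vertices, and either may be held fixed.

\begin{proof}[Proof of Lemma \ref{lem:variation}]
Let $X_v=(\partial_tg_v)g_v^{-1}$ at $t=1$, so that $\partial_tz_v=X_vz_v$. For $e=(u,v)\in T$, equation \eqref{eq:develop} gives
\[
X_v-X_u=\epsilon\,g_u(o\wedge\xi_e)g_u^{-1}=\epsilon\,z_u\wedge g_u\xi_e.
\]
The geodesic from $z_u$ to $z_v$, parametrized by $[0,1]$, has initial velocity $g_u\xi_e$, and $x\wedge\dot x$ is constant along it. So the right side equals $\epsilon\int x\wedge dx$ over this geodesic.

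Now let $f=(u,v)\notin T$. Summing along the tree path from $v$ to $u$,
\[
\epsilon\oint_{C_f}x\wedge dx=\epsilon\int_\gamma x\wedge dx+X_u-X_v.
\]
Since $J_f(\epsilon\,\gamma\wedge\dot\gamma)=1$, applying $J_f$ yields
\[
\epsilon J_f\Big(\oint_{C_f}x\wedge dx\Big)=d(z_u,z_v)-J_f(X_v-X_u).
\]
By the first variation formula, $J_f(X_v-X_u)=\partial_td(z_u,z_v)$, where $d$ is the distance in $\M^p(\epsilon)$. As $D_f=d(z_u,z_v)/t$, the right side above is $-\partial_tD_f$ at $t=1$. Finally, $\kappa=\epsilon t^2$ gives $\partial_\kappa=(\epsilon/2)\partial_t$ at $t=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crofton}]
We begin with two facts about the map $(a,b)\mapsto\zeta(x)$, for $x\in\M^p(\epsilon)$.

First, it is a submersion along its zero set. Indeed, at a zero the vectors $(x,0)$ and $(0,x)$ are tangent to $\mathcal S$, and their images are $\epsilon$ and $i\epsilon$. Hence the triples $(a,b,x)$ with $x$ on a given geodesic and $\zeta(x)=0$ form a manifold of dimension $\dim\mathcal S-1$. Its projection to $\mathcal S$ is null, so $\mu$-almost every axis misses the geodesic.

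Second, the pairs $(a,b)$ for which $|\zeta(x)|\le1$ at some $x$ in a given closed ball form a compact set. On the sphere $\mathcal S$ is itself compact. In hyperbolic space, the component of $a$ orthogonal to $x$ has squared norm $1+Q(a,x)^2\le2$, and the same holds for $b$.

Both sides of the identity are additive when $C$ is cut into triangles by the diagonals from one vertex. So suppose $C$ bounds a triangle $\Delta$, the set of points of $\M^p(\epsilon)$ that are nonnegative combinations of its three vertices. Let $e_1,e_2$ be a positively oriented orthonormal basis of the tangent plane of $\Delta$ at $x$. By Stokes' theorem,
\begin{equation}\label{eq:stokes}
\oint_Cx\wedge dx=2\int_\Delta e_1\wedge e_2\,dA.
\end{equation}
The Jacobian of $\zeta$ on $\Delta$ is
\[
j=Q(a,e_1)Q(b,e_2)-Q(a,e_2)Q(b,e_1).
\]
For $\delta\le1$, let $\varphi_\delta$ be the uniform probability density on $\{y\in\mathbb C:|y|\le\delta\}$, and put
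\[
w_\delta(a,b)=\int_\Delta\varphi_\delta\{\zeta(x)\}\,j\,dA.
\]
By the degree formula, $w_\delta$ is the average winding number of $\zeta(C)$ around the points of that disc. Thus $w_\delta\to w(C;a,b)$ as $\delta\to0$, for almost every $(a,b)$.

Moreover $|w_\delta|\le2$. If $\zeta$ has real rank less than two on the span of the vertices, then $j=0$. Otherwise its level sets in that span are lines, and each meets $\M^p(\epsilon)$ at most twice. By the second fact, all $w_\delta$ vanish outside one compact set. This set can be chosen uniformly over polygons in a fixed ball, because hyperbolic balls are convex. This proves the last assertion of the lemma, and dominated convergence gives
\begin{equation}\label{eq:limit}
\int w_\delta\;a\wedge b\,d\mu\longrightarrow\int w\;a\wedge b\,d\mu.
\end{equation}

We now compute the left side of \eqref{eq:limit} by integrating over $\mu$ first. Fix $x$, complete $x,e_1,e_2$ to a $Q$-orthogonal basis, and expand $a\wedge b$ in the corresponding basis of bivectors. The reflections $e_1\mapsto-e_1$ and $e_2\mapsto-e_2$, applied to $(a,b)$, preserve $\mu$ and $\zeta(x)$, and each changes the sign of $j$. The only coefficient of $a\wedge b$ that changes sign under both is that of $e_1\wedge e_2$, and it equals $j$. Therefore
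\[
\int\varphi_\delta\{\zeta(x)\}\,j\;a\wedge b\,d\mu=c_\delta\,e_1\wedge e_2,
\qquad c_\delta=\int\varphi_\delta\{\zeta(x)\}\,j^2\,d\mu.
\]
By the invariance of $\mu$, the number $c_\delta$ does not depend on $(x,e_1,e_2)$. The two facts above and the coarea formula show that $c_\delta\to c_0$, where $c_0$ is the integral of $j^2$ against a smooth positive measure on the compact set $\{(a,b):\zeta(x)=0\}$. Since $j=1$ at $(a,b)=(e_1,e_2)$, we have $0<c_0<\infty$. Comparing \eqref{eq:stokes} with \eqref{eq:limit} proves the identity with $c=2/c_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:derivative}]
Given $g_u$, the map $\xi_e\mapsto z_v$ in \eqref{eq:develop} is the exponential map of $\M^p(\kappa)$ at $z_u$, written in an orthonormal frame. On $\{|\xi_e|<R_\kappa\}$ it is a diffeomorphism onto a set of full measure, with Jacobian $\{s_\kappa(|\xi_e|)/|\xi_e|\}^{p-1}$. This proves \eqref{eq:density}, so
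\begin{equation}\label{eq:rep}
\Pi_\kappa(F,T)=\int\prod_{f\notin T}h_f\{D_f(\kappa,\xi)\}\prod_{e\in T}q_{e,\kappa}(\xi_e)\,d\xi.
\end{equation}
For regular profiles, $\xi$ ranges over a fixed bounded set.

On this set, $q_{e,\kappa}$ is locally Lipschitz in $\kappa$, uniformly in $\xi$. This includes the cutoff at $R_\kappa$, because $s_\kappa$ vanishes there and $p\ge2$. Each $z_v$ is smooth in $(t,\xi)$, so $D_f$ is locally Lipschitz in $\kappa\ne0$, again uniformly in $\xi$. As $t\to0$, we have $z_v=o+t\sum\xi_e+O(t^2)$, with the sum over the tree path from the root to $v$. Hence $D_f(\kappa,\xi)\to D_f(0,\xi)$ as $\kappa\to0$. These facts give the stated continuity and Lipschitz properties.

Fix $\kappa\ne0$. If some $|\xi_e|>R_\kappa$, the integrand of \eqref{eq:rep} vanishes at all nearby curvatures. Otherwise it is differentiable at $\kappa$, unless some $|\xi_e|$ equals $R_\kappa$ or some $D_f$ equals $0$ or $R_\kappa$. These exceptions form a null set. We may therefore differentiate under the integral sign, and likewise in $I_\kappa(h_e)$. Where $q_{e,\kappa}>0$,
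\[
\partial_\kappa\log q_{e,\kappa}=\psi_\kappa(|\xi_e|)-\E_\kappa\psi_\kappa(D_e),
\]
and \eqref{eq:split} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:length}]
(a) For a Borel set $B$, replace $h_e$ by $h_e\mathbf 1_B$ in $Z_\kappa(F)$ and move the root to $u$. This gives
\[
\E_\kappa\{H\mathbf 1_B(D_e)\}=\int_B\bar H_e\,dP_e,
\]
which identifies the conditional mean.

Let $0<r<r'<R_\kappa$. On a geodesic from $z_u$, take the points $y$ and $\bar y$ at distances $r$ and $r'$. Let $x\mapsto\bar x$ be the reflection that exchanges them. Let $\mathcal H$ be the half-space on the side of the mirror that contains $y$ and $z_u$. For $x,x'\in\mathcal H$ we have $d(x,x')\le d(x,\bar x')$, since a path from $x$ to $\bar x'$ can be folded at the mirror.

Represent each position by a point $x_i\in\mathcal H$ and a sign $\sigma_i$, with $z_i=x_i$ if $\sigma_i=1$ and $z_i=\bar x_i$ otherwise. Take $x_u=z_u$, $\sigma_u=1$ and $x_v=y$. For an edge $e'=ij$,
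\[
h_{e'}\{d(z_i,z_j)\}=\alpha_{e'}+\beta_{e'}\sigma_i\sigma_j,
\]
where $\alpha_{e'}$ and $\beta_{e'}$ are half the sum and half the difference of $h_{e'}\{d(x_i,x_j)\}$ and $h_{e'}\{d(x_i,\bar x_j)\}$. Thus $\alpha_{e'}\ge\beta_{e'}\ge0$. Up to a positive factor, $\bar H_e(r)-\bar H_e(r')$ is the integral over $\mathcal H^{V\setminus\{u,v\}}$ of
\begin{equation}\label{eq:griffiths}
\sum_{\sigma:\,\sigma_u=1}\sigma_v\prod_{e'=ij\ne e}(\alpha_{e'}+\beta_{e'}\sigma_i\sigma_j)
=2^{|V|-1}\sum_{S}\ \prod_{e'\in S}\beta_{e'}\prod_{e'\notin S\cup\{e\}}\alpha_{e'}.
\end{equation}
Here $S$ ranges over the subsets of $E\setminus\{e\}$ whose vertices of odd degree are exactly $u$ and $v$. Every term is nonnegative, so $\bar H_e$ is nonincreasing. Together with \eqref{eq:psi}, this gives $\Gamma_e\ge0$. The last assertion is the usual formula for a covariance in terms of two independent copies.

(b) Since $h$ is not constant on $(0,R_\kappa)$, there is $\rho\in(0,R_\kappa)$ such that $h(r_1)>h(r_2)$ whenever $r_1<\rho<r_2$. Choose $\delta$ with $0<6\delta<\min(\rho,R_\kappa-\rho)$. In the construction above, take $r=2\delta$ and $r'=\rho-2\delta$. Measured from the mirror along the geodesic, $x_u$ has height $\rho/2$ and $x_v$ has height $\rho/2-2\delta$.

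Place every other $x_i$ close to the point of the same geodesic at height $\rho/2+3\delta$. Each edge $e'=ij\ne e$ has at least one such endpoint, because $F$ is simple. Hence $d(x_i,x_j)<\rho<d(x_i,\bar x_j)$, and so $\beta_{e'}>0$, on a nonempty open set of configurations. As $e$ lies on a cycle, one of the sets $S$ in \eqref{eq:griffiths} is a path from $u$ to $v$. It follows that $\bar H_e(2\delta)>\bar H_e(\rho-2\delta)$.

The intervals $(0,2\delta)$ and $(\rho-2\delta,\rho)$ both have positive $P_e$-measure, since $h>0$ on $[0,\rho)$. The integrand defining $\Gamma_e$ is positive on their product and nonnegative elsewhere. Thus $\Gamma_e(\kappa)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:circle}]
The left side of \eqref{eq:circle} is linear in each $k_f$. For $f\notin T$, write $k_f=k_f(\pi)+\{k_f-k_f(\pi)\}$ and expand. A constant $k_f$ contributes no derivative term and factors out of the others, leaving an integral of the same form with $f$ deleted. So it suffices to treat the case in which $k_f(\pi)=0$ for every $f\notin T$.

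Extend all $k_e$ by zero to $\R$. For $f\notin T$ the extensions are still Lipschitz. For $w\in\mathbb Z^{E\setminus T}$ and $L\in\R$, define
\[
U_w(L)=\int_{\R^T}\prod_{e\in T}k_e(\eta_e)\prod_{f\notin T}k_f\{S_f(\eta)+Lw_f\}\,d\eta.
\]
Each $S_f$ is nonzero, so at any given $L$ the integrand is differentiable in $L$ for almost every $\eta$. It is also uniformly Lipschitz in $L$, so we may differentiate under the integral sign. At $L=2\pi$, the differentiated integrand vanishes almost everywhere outside the set of $\eta$ whose winding numbers are given by $w$. On that set it equals the integrand of \eqref{eq:circle}. Only finitely many $w$ occur, and the left side of \eqref{eq:circle} is therefore $\sum_wU_w'(2\pi)$.

It remains to show that each $U_w$ is nonincreasing on $[0,\infty)$. By writing $k_e=\int_0^\infty\mathbf 1\{k_e>y\}\,dy$, we may assume that each $k_e$ is the indicator of a symmetric interval. Then $U_w(L)$ is the volume of the section at height $L$ of a convex subset of $\R^T\times\R$. That set is symmetric under $(\eta,L)\mapsto(-\eta,-L)$, so $U_w$ is even. By Brunn's theorem, $U_w^{1/|T|}$ is concave on the interval where the sections are nonempty. An even function with this property is nonincreasing on $[0,\infty)$.
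\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:angle}]
A change of the unit of length multiplies $\kappa$ by a positive constant and preserves regularity. So assume $\kappa=\epsilon$. Almost surely, any three of the $z_v$ are linearly independent, and \eqref{eq:cones} applies. Writing $dz=\prod_{v\ne v_0}dz_v$, we get
\begin{equation}\label{eq:fubini}
\Big\{\prod_{e\in T}I_\kappa(h_e)\Big\}\E_\kappa(\partial_\kappa H)
=-\frac c2\int_{\mathcal S}\int Y(z;a,b)\,dz\,d\mu(a,b),
\end{equation}
where
\[
Y=\sum_{f\notin T}w(C_f;a,b)\,h_f'(D_f)\,J_f(a\wedge b)\prod_{e\in E\setminus\{f\}}h_e(D_e).
\]
To justify the order of integration, note that $Y$ vanishes unless all $z_v$ lie in a fixed ball. By Lemma \ref{lem:crofton}, $(a,b)$ then lies in a fixed compact set. The winding numbers are at most $|V|$ in absolute value, by \eqref{eq:winding} below. So $Y$ is bounded and compactly supported.

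Fix $(a,b)$ with $\zeta(o)\ne0$, which excludes a null set. We claim that $\int Y\,dz\le0$. Replacing each $z_v$, $v\ne v_0$, by $\exp(\alpha_v\,a\wedge b)z_v$ preserves $dz$. It is therefore enough to show that $Y$ has a nonpositive average over independent uniform angles $\alpha_v$, for each configuration with all $\zeta(z_v)\ne0$.

For each oriented edge $e=(u,v)\in E$, let
\[
\eta_e=\arg\{\zeta(z_v)/\zeta(z_u)\}\in(-\pi,\pi].
\]
Under the random rotations, $(\eta_e)_{e\in T}$ is uniform on $(-\pi,\pi)^T$. The moduli $|\zeta(z_v)|$ stay fixed, as do the components $z_v^\perp$ orthogonal to $a$ and $b$. We have
\[
Q(z_u,z_v)=|\zeta(z_u)|\,|\zeta(z_v)|\cos\eta_e+Q(z_u^\perp,z_v^\perp),
\]
and distance decreases with $Q$. Hence $h_e(D_e)=k_e(\eta_e)$ for a function $k_e$ that is even and nonincreasing on $[0,\pi]$. For $f\notin T$, the function $k_f$ is Lipschitz, and the first variation formula gives
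\[
k_f'(\eta_f)=h_f'(D_f)J_f(a\wedge b)\qquad\text{for }0<|\eta_f|<\pi.
\]

Points on the minimizing geodesic from $z_u$ to $z_v$ are nonnegative combinations of its endpoints, and $\zeta$ is linear. So if $\eta_e\ne\pi$, the argument of $\zeta$ changes by exactly $\eta_e$ along that geodesic. For $f=(u,v)\notin T$, it follows that
\begin{equation}\label{eq:winding}
2\pi\,w(C_f;a,b)=\eta_f-S_f(\eta),
\end{equation}
where $S_f(\eta)$ is the signed sum of the $\eta_e$ along the tree path from $u$ to $v$.

The average of $Y$ is thus $(2\pi)^{-|T|}$ times the left side of \eqref{eq:circle}, which is nonpositive by Lemma \ref{lem:circle}. Equation \eqref{eq:fubini} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
For regular profiles, Lemma \ref{lem:derivative} and Propositions \ref{prop:length} and \ref{prop:angle} show that the derivative of $\Pi$ is at least $\sum_e\Gamma_e\ge0$ at every nonzero curvature. Integrating on each side of zero and using continuity at zero gives \eqref{eq:gain}.

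For general profiles, replace $h_e$ by $h_e\mathbf 1_{[0,k]}$ when $e\in T$. For $f\notin T$, replace $h_f$ by $\int h_f(\cdot+y)\chi_k(y)\,dy$, where $\chi_k$ is a smooth probability density supported in $[0,1/k]$. For large $k$ these are regular profiles. They are bounded by the original profiles and converge to them outside a countable set.

Every distance appearing in \eqref{eq:Z} or \eqref{eq:Hbar} involves a vertex that is integrated out, so countable sets of distances are negligible. At each curvature in $[\kappa,\kappa']$, dominated convergence then gives convergence of $\Pi$, and pointwise convergence of $\bar H_e$ and of the density of $P_e$. The integrands defining the $\Gamma_e$ are nonnegative. Fatou's lemma therefore yields \eqref{eq:gain} in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
The first assertion is contained in Proposition \ref{prop:gain}. For \eqref{eq:orthant}, take the complete graph on $V$. Give $e\in T$ the profile $h_e\mathbf 1_{[0,r_e]}$ and $f\notin T$ the profile $\mathbf 1_{[0,r_f]}$. The probability in \eqref{eq:orthant} is the closure probability of this graph times $\prod_{e\in T}P_e([0,r_e])$. By \eqref{eq:psi}, the ratio $A_{\kappa'}/A_\kappa$ is nonincreasing on $(0,R_\kappa)$. So each factor $P_e([0,r_e])$ is also at least as large at $\kappa'$ as at $\kappa$.
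\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:heat}]
Let $\kappa<\kappa'$ and choose a spanning tree $T$. We use two results of \citet{CY}: the function $\mathsf h^\kappa_\tau(r)$ is nonincreasing in $r$, and $\mathsf h^\kappa_\tau(r)\le\mathsf h^{\kappa'}_\tau(r)$ for $r\le R_{\kappa'}$.

Give each $f\notin T$ the continuous profile $\mathsf h^\kappa_{\tau_f}$, extended as a constant beyond $R_\kappa$. Replace each $e\in T$ by a path of $k$ edges, each carrying the indicator of $[0,\{(p+2)\tau_e/k\}^{1/2}]$. As $k\to\infty$, the endpoint of the resulting geodesic random walk converges in law to Brownian motion at time $\tau_e$ \citep{Jor}. By homogeneity, the convergence holds jointly along $T$.

Apply Theorem \ref{thm:geom} and let $k\to\infty$. For Brownian steps along $T$, we obtain
\[
\E_\kappa\prod_{f\notin T}\mathsf h^\kappa_{\tau_f}(D_f)
\le\E_{\kappa'}\prod_{f\notin T}\mathsf h^\kappa_{\tau_f}(D_f)
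\le\E_{\kappa'}\prod_{f\notin T}\mathsf h^{\kappa'}_{\tau_f}(D_f).
\]
The outer terms are the integrals in the statement.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:network} and Section \ref{sec:data}}

\begin{proof}[Proof of Theorem \ref{thm:network}]
(a) Given its effect $\nu_0$, the typical node has a Poisson degree with mean $\lambda e^{\nu_0}\E e^\nu$. For a tree, $\Pi_\kappa(F)=1$ in \eqref{eq:mecke}.

(b) Combine \eqref{eq:mecke} with Proposition \ref{prop:gain}. For strictness, suppose $h$ is not constant on $(0,R_\kappa)$. Then it is not constant on $(0,R_y)$ for all $y>\kappa$ close enough to $\kappa$. Any edge outside $T$ forms a cycle with edges of $T$. For one such tree edge $e$, Proposition \ref{prop:length}(b) gives $\Gamma_e(y)>0$ at all these $y$. So the integral in \eqref{eq:gain} is positive.

(c) By the Mecke formula, the retention of $\Omega$ equals
\[
\frac{1}{\mathrm{vol}(\Omega)\,I_\kappa(h)}\int_\Omega\int_\Omega h\{d(x,y)\}\,dx\,dy.
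\]
In each $\M^p(\kappa)$ and for nonincreasing $h$, a ball maximizes this double integral among sets of a given volume. This is the Riesz rearrangement inequality for spaces of constant curvature \citep{BT,BS}. Let $B_\kappa(r)$ be the volume of a ball of radius $r$, and let $W_\kappa(r)$ be the double integral over that ball. We need three facts.

First, $W_\kappa(r)/B_\kappa(r)^2$ and $W_\kappa(r)/\{B_\kappa(r)I_\kappa(h)\}$ are nondecreasing in $\kappa$. Indeed, $W_\kappa(r)$ is $Z_\kappa$ for a triangle with profiles $\mathbf 1_{[0,r]}$, $\mathbf 1_{[0,r]}$ and $h$. The two ratios are its closure probabilities for two different spanning trees.

Second, $W_\kappa(r)/B_\kappa(r)$ is nondecreasing in $r$. For $0<\rho<R_\kappa$, let $\phi(\rho)$ be the integral of $h\{d(x,\cdot)\}$ over a ball of radius $\rho$ that has $x$ on its boundary. Such balls are nested when their centers lie along one geodesic from $x$, so $\phi$ is nondecreasing. Conditioning on the point farther from the center gives $W_\kappa(r)=2\int_0^r\phi(\rho)A_\kappa(\rho)\,d\rho$, and the claim follows.

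Third, $W_\kappa(r)/B_\kappa(r)^2$ is nonincreasing in $r$. Apply Proposition \ref{prop:length}(a) to the same triangle, with $e$ an edge at the center. It shows that the integral of $h\{d(x,\cdot)\}$ over a ball is nonincreasing in the distance from $x$ to its center. So for independent uniform points in two concentric balls, the mean of $h\{d(x,y)\}$ is nonincreasing in each radius.

Now choose $r$ and $r'$ with $B_\kappa(r)/I_\kappa(h)=B_{\kappa'}(r')/I_{\kappa'}(h)=m/\lambda$. Then
\[
\Phi_\kappa(m)=\frac{W_\kappa(r)}{B_\kappa(r)I_\kappa(h)}=\frac m\lambda\cdot\frac{W_\kappa(r)}{B_\kappa(r)^2},
\]
and likewise for $\kappa'$ and $r'$. If $r'\ge r$, use the first expression with the first two facts. If $r'<r$, use the second expression with the first and third facts.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:identify}]
The factorial moments of the degree are the moments of the bounded variable $\lambda(\E e^\nu)e^{\nu_0}$, so they determine its law. Its essential supremum is $\lambda\E e^\nu$. Dividing by this number recovers $F_\nu$, and then $\lambda$. By \eqref{eq:mecke}, $\E N(F)$ now determines $\Pi_\kappa(F)$. Part (a) follows from the strict inequality in Theorem \ref{thm:network}(b).

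For (b) it remains to determine $p$. Restrict $Z_\kappa(K_\ell)$ to configurations within distance $1/\ell$ of the root. This gives
\[
Z_\kappa(K_\ell)\ge e^{-\ell}(c_1\ell^{-p})^{\ell-1}
\]
for some $c_1>0$ that does not depend on $\ell$. In the other direction,
\[
\sum_{i<j}d(z_i,z_j)\ge\frac\ell2\min_i\sum_jd(z_i,z_j),
\]
so the integrand is at most $\sum_i\prod_{j\ne i}e^{-\ell d(z_i,z_j)/2}$. Root the $i$th term at $i$. Since $\kappa>-(p-1)^{-2}$, we have $A_\kappa(r)\le\omega r^{p-1}e^r$. For $\ell\ge4$ it follows that
\[
Z_\kappa(K_\ell)\le\ell\,(c_2\ell^{-p})^{\ell-1},
\]
where $c_2$ does not depend on $\ell$. Hence $-\log\Pi_\kappa(K_\ell)/(\ell\log\ell)\to p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Condition on the labels and effects. Form a graph on the point $o$, the $K$ centers and the $n$ nodes. Its spanning tree joins $o$ to each center with profile $f_0$, and each node to its center with profile $f_1$. Its other edges are the edges $ij$ of $F$, with profiles $r\mapsto\Lambda(\nu_i+\nu_j-r)$. If one of these functions vanishes on $(0,\infty)$, then $F\subseteq G$ has conditional probability zero at both curvatures. Otherwise the conditional probability is the closure probability of this graph. Apply Theorem \ref{thm:geom} and average over the labels and effects.
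\end{proof}

\end{document}
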